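# On a closed formula for approximate Monetary Unit Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate Monetary Unit Sampling, inclusion probabilities are chosen to minimize the variance of their ratios to given positive book values. Carrizosa showed that, once the book values are sorted, an optimal solution can be computed in linear time and space. This note gives a shorter, self-contained proof. One exchange argument and two summed inequalities yield a closed formula for the solution, without the Karush–Kuhn–Tucker theorem and without testing candidate solutions. Uniqueness, positivity and monotonicity of the optimal probabilities follow as well.

**Keywords:** Monetary Unit Sampling; Inclusion probabilities; Quadratic programming; Closed-form solution

## 1. Approximate Monetary Unit Sampling

An auditor has to select $n$ out of $N$ units $u_1,\ldots,u_N$, at random and without replacement, where $1\le n\le N$. Unit $u_i$ has book value $X_i>0$ and enters the sample with probability $\pi_i$, so that

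$$
\sum_{i=1}^N\pi_i=n,\qquad 0\le \pi_i\le 1,\quad i=1,\ldots,N. \tag{1}
$$

Monetary Unit Sampling (MUS) asks for all the ratios $\pi_i/X_i$ to be equal. This is incompatible with (1) as soon as one book value exceeds a fraction $1/n$ of the total. Practitioners then select the oversized units with certainty and rescale the other probabilities, repeatedly if necessary. Carrizosa [2] proposed instead to make the ratios as nearly equal as possible, by solving

$$
\min\left\{\frac1N\sum_{i=1}^N\left(\frac{\pi_i}{X_i}-k\right)^2:\ \pi\text{ satisfies (1)},\ k\in\mathbb R\right\}. \tag{2}
$$

The main result of that paper, [2, Proposition 2], is that (2) can be solved in $O(N)$ time and space when the book values are sorted. As usual, arithmetic operations and comparisons have unit cost. We prove this result, together with the structural properties in [2, Proposition 1], from first principles.

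For fixed $\pi$, the unique best $k$ in (2) is the mean of the ratios $\pi_i/X_i$, and the objective is then their variance. The variance is continuous on the nonempty compact set (1), so (2) has an optimal solution. We first describe its shape.

**Proposition 1.** *Given an optimal solution $(\pi^*,k^*)$ of (2), put*

$$
d_i=\frac1{X_i}\left(\frac{\pi_i^*}{X_i}-k^*\right),\qquad \vartheta^*=\max_{1\le i\le N} d_i,\qquad q(x)=k^*x+\vartheta^*x^2 .
$$

*Then:*

1. *$k^*=\frac1N\sum_{i=1}^N\pi_i^*/X_i>0$ and $\vartheta^*\ge0$.*
2. *$\pi_i^*=\min\{1,q(X_i)\}$ for every $i$.*
3. *Fewer than $n$ units have $q(X_i)>1$.*

**Proof.** As noted above, $k^*$ is the mean of the ratios, which is positive by (1). In particular $\sum_i d_iX_i=0$, so the $d_i$ are not all negative. This gives Part 1.

For every $i$ we have $\pi_i^*=k^*X_i+d_iX_i^2\le q(X_i)$, with equality if $d_i=\vartheta^*$. Fix $j$ with $d_j=\vartheta^*$, so that $\pi_j^*=q(X_j)>0$. If $d_i<\vartheta^*$, then $\pi_i^*=1$. Otherwise a small amount of probability could be moved from $u_j$ to $u_i$, with $k^*$ fixed, and the derivative of the objective in that direction would be $\frac2N(d_i-d_j)<0$. Thus each $\pi_i^*$ equals one of its two upper bounds $1$ and $q(X_i)$, which is Part 2.

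The units with $q(X_i)>1$ have probability $1$ each, and $u_j$ is not among them. By (1), their number is at most $n-\pi_j^*<n$. □

Since $q$ is positive and increasing on $(0,\infty)$, the optimal probabilities are positive and nondecreasing in the book values. Since $q(x)\ge k^*x$, any unit with $\pi_i^*/X_i<k^*$ has $\pi_i^*=1$. With Part 1, these are all the assertions of [2, Proposition 1].

It remains to find the two numbers $k^*$ and $\vartheta^*$. Suppose that $X_1\ge\cdots\ge X_N$, and for $s=0,\ldots,n-1$ write

$$
A_s=\sum_{i\le s}\frac1{X_i},\qquad B_s=\sum_{i>s}X_i>0,\qquad C_s=\sum_{i>s}X_i^2. \tag{3}
$$

In the identities $n=\sum_i\pi_i^*$ and $0=\sum_i(\pi_i^*/X_i-k^*)$, bound $\pi_i^*$ by $1$ for $i\le s$ and by $q(X_i)$ for $i>s$. This gives

$$
n\le s+k^*B_s+\vartheta^*C_s, \tag{4}
$$

$$
0\le A_s-sk^*+\vartheta^*B_s. \tag{5}
$$

Adding $s$ times (4) to $B_s$ times (5) cancels $k^*$ and leaves

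$$
s(n-s)-A_sB_s\le \vartheta^*\,(B_s^2+sC_s). \tag{6}
$$

Now let $s$ be the number of units with $q(X_i)>1$, which is less than $n$ by Part 3. As $q$ is increasing, these units are $u_1,\ldots,u_s$, so by Part 2 every bound used above is exact. Hence (4) and (6) hold for all $s=0,\ldots,n-1$, and hold with equality for at least one $s$. In other words,

$$
\vartheta^*=\max_{0\le s<n}\frac{s(n-s)-A_sB_s}{B_s^2+sC_s},
\qquad
k^*=\max_{0\le s<n}\frac{n-s-\vartheta^*C_s}{B_s}. \tag{7}
$$

These formulas express $\vartheta^*$, and then $k^*$, in terms of the data alone. By Part 2 they also determine $\pi^*$, so the optimal solution is unique. Computing the running sums (3), the two maxima (7) and the $N$ probabilities takes $O(N)$ operations and storage. We have proved the main result.

**Proposition 2.** *Let $1\le n\le N$ and $X_1\ge\cdots\ge X_N>0$. Problem (2) has exactly one optimal solution $(\pi^*,k^*)$, given by (7) and*

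$$
\pi_i^*=\min\{1,\;k^*X_i+\vartheta^*X_i^2\},\qquad i=1,\ldots,N. \tag{8}
$$

*It can be computed in $O(N)$ time and $O(N)$ space.*

## 2. Discussion

To illustrate the formula, take the example of [2], with $n=4$ and book values, in thousands,

$$
X=(20,\ 17,\ 9.7,\ 6.05,\ 1.35,\ 0.99,\ 0.45,\ 0.4,\ 0.2,\ 0.1).
$$

Table 1 gives $\vartheta^*$ and $k^*$. To two decimals, (8) then yields

$$
\pi^*=(1,\ 1,\ 1,\ 0.69,\ 0.12,\ 0.09,\ 0.04,\ 0.03,\ 0.02,\ 0.01),
$$

in agreement with [2, Table 1].

**Table 1.** Evaluation of (7). Entries are rounded, and the maxima are in bold.

| $s$ | $A_s$ | $B_s$ | $C_s$ | Quotient for $\vartheta^*$ | Quotient for $k^*$ |
|---|---|---|---|---|---|
| 0 | 0 | 56.24 | 822.91 | 0 | 0.0031 |
| 1 | 0.0500 | 36.24 | 422.91 | 0.00068 | 0.0285 |
| 2 | 0.1088 | 19.24 | 133.91 | 0.00299 | 0.0716 |
| 3 | 0.2119 | 9.54 | 39.82 | **0.00465** | **0.0854** |

The only earlier proof known to us of the linear bound for (2) is the one in [2]. It uses two exchange arguments to obtain positivity and monotonicity, and then sets up the Karush–Kuhn–Tucker system, with $2N+1$ multipliers. The equations are solved for each trial number $s$ of units selected with certainty, and the inequalities are reduced to a two-sided test. Necessity of the conditions shows that some trial passes the test, and sufficiency shows that a trial which passes is optimal.

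The expression $kX_i+\vartheta X_i^2$ and the sign of $\vartheta$ are due to [2], and the first quotient in (7) is the trial multiplier $\vartheta(s)$ of [2, Eq. (11)], written out. The present proof is shorter for two reasons. First, defining $\vartheta^*$ as the largest of the marginal costs $d_i$ lets a single exchange give the whole shape of the solution, monotonicity included. Second, by (6), the correct trial multiplier is the largest one. There is therefore no stopping test to derive or justify, and no trial vector has to be shown feasible or optimal.

Both devices have precedents. Comparing marginal costs is the classical argument behind Gibbs' lemma in resource allocation; see [5]. For problems with a single unknown threshold, it is well known that ratios of partial sums bound the threshold and that the best bound is exact. This idea appears, for instance, in projection onto the simplex [3]. In stratified sampling, Wesołowski, Wieczorkowski and Wójciak [6] similarly identify the fully sampled strata by finding where a sequence of such ratios stops increasing. Problem (2) has two unknown parameters. The idea carries over because $k^*$ enters (4) and (5) with opposite signs, and can thus be eliminated without losing the inequality. Linear-time algorithms based on median search are also available for separable quadratic programs [1,4], whereas in (2) the variable $k$ couples all the terms. No result of these papers is needed in Section 1.

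Finally, the formula shows that a full sort of the book values can be avoided. The sums (3) depend only on the totals $\sum_iX_i$ and $\sum_iX_i^2$ and on the $n-1$ largest book values, taken in order. These values can be extracted from a binary heap built in linear time. For unsorted data, (2) is therefore solved in $O(N+n\log N)$ time and $O(N)$ space.
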